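# Exact Bipartite Matching in Three Passes and $o(n^2)$ Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many passes over an insertion-only edge stream are needed to find an exact maximum matching of a bipartite graph in $o(n^2)$ bits. We show that the answer is three. Our algorithm is deterministic and works for every order of the edges. We also prove that two passes require $\Omega(n^2)$ bits, even for randomized algorithms that only decide whether a perfect matching exists. The previous two-pass bound was $n^{2-o(1)}$. Both results also hold for directed reachability between two given vertices. The algorithm takes exponential time, and its saving over $n^2$ grows extremely slowly. Known lower bounds rule out a polynomial saving.

## 1 INTRODUCTION

A maximum matching is easy to compute once the graph is in memory, and the adjacency matrix takes $O(n^2)$ bits. The *streaming* model asks how much of this memory can be saved when the edges are read in sequence a few times.

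Much can be saved if an approximation suffices [1, 13]. Behnezhad, Derakhshan, Esfandiari, Tan and Yami [6] repeatedly sample the edges missed by a minimum vertex cover of the current sample. They obtain a $(1-\varepsilon)$-approximation in $O(1/\varepsilon)$ passes, storing $O(n^{1.5}/\varepsilon)$ edges. Assadi, Behnezhad, Khanna and Li [3], building on the matching covers of [10], obtain a $(1-o(1))$-approximation in one pass and $o(n^2)$ bits.

In the experiments of [6], the algorithm reached the *exact* optimum within eight rounds, having stored about one percent of the edges. This suggests a worst-case question: do a fixed number of passes and a vanishing fraction of the $n^2$ possible edges always suffice for an exact answer?

Known exact algorithms with small space take polynomially many passes. Bipartite matching can be solved in $n^{3/4+o(1)}$ passes and $\tilde O(n)$ space [4], and its size can be found in $\tilde O(\sqrt n)$ passes and $\tilde O(n^{1.5})$ space [7]. The special case of directed reachability can be solved in $n^{1/3+o(1)}$ passes and near-linear space [11].

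On the other side, one pass requires $\Omega(n^2)$ bits [9]. Assadi and Raz [5] showed that two passes require $n^2/2^{O(\sqrt{\log n})}$ bits. Chen et al. [8] proved a bound of $n^{2-o(1)}$ for $o(\sqrt{\log n})$ passes. These results leave the question open for every constant number of passes greater than one.

In this paper we settle it for bipartite graphs and insertion-only streams. Three passes and $o(n^2)$ bits suffice (Theorem 4.7), while two passes require $\Omega(n^2)$ bits (Theorem 5.1). To our knowledge, no constant-pass algorithm with $o(n^2)$ bits was known, even for reachability. In particular, on sufficiently large dense bipartite graphs, any fixed fraction of the edges is enough, and the number of passes does not depend on the fraction.

The upper bound concerns space only and is not practical. The first pass uses exhaustive search, and the size of $n$ needed for a given saving involves towers of exponentials. The best saving, and the case of non-bipartite graphs, remain open.

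Our first pass combines the sampling lemma of [6] with the buffering of [3] and a pigeonhole argument in the style of the strong regularity lemma [2]. The later passes keep a matroid basis of each neighborhood, in the spirit of representative sets [12]. The main new point is that two such passes account for arbitrarily long chains of missing edges. Our lower bound follows the outline of [5], with stars in place of their induced matchings.

## 2 NOTATIONS

The input $\mathcal G$ is a simple bipartite graph with sides $L$ and $R$, where $|L|=|R|=n$. Each edge appears once per pass, in an arbitrary order. For a graph $H$, we write $\mu(H)$ for the size of a maximum matching and $N_H(U)$ for the neighborhood of a vertex set $U$. The graph $H\setminus U$ is obtained by deleting $U$. For $W\subseteq L$, let $\mu_H(W)=\mu(H\setminus(L\setminus W))$. We write $U+v$ and $U-v$ for adding and removing one element.

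A *rectangle* is a set $A\times B$ with $A\subseteq L$ and $B\subseteq R$. It is *empty in $H$* if it contains no edge of $H$.

We use the theorems of Kőnig and Hall, and the fact that $\mu_H$ is the rank function of a matroid [14]. Call $u\in W$ *redundant in $W$ for $H$* if $\mu_H(W-u)=\mu_H(W)$. By submodularity of the rank, a vertex that is redundant in $W$ is redundant in every superset of $W$.

## 3 ALGORITHM

This section describes the algorithm (Figure 1). It takes an integer $t\ge16$ and sets $\delta=1/t$ and $\eta=\delta^2$. We assume that $n$ is sufficiently large in terms of $t$. The subgraph stored after pass $i$ is $\mathcal S_i$.

**Definition 3.1 (Summary).** An *$(\eta,\beta)$-summary* of a bipartite graph $F$ on $L\cup R$ consists of:

- a subgraph $F'\subseteq F$ with at most $\eta n^2$ edges;
- partitions of $L$ and of $R$ into nonempty *clusters*;
- for each cluster $X$, a set $\Gamma(X)$ on the opposite side, called its *shadow*.

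Call a subset of a cluster $X$ *large* if it has at least $\eta|X|$ vertices. We require two properties.

(a) If an edge $uv$ of $F$ is not in $F'$, and $u,v$ lie in clusters $X,Y$, then $v\in\Gamma(X)$ and $u\in\Gamma(Y)$. Moreover, $F'$ has an edge between any large subset of $X$ and any large subset of $Y$.

(b) If $A$ is a large subset of a cluster $X$, then $|\Gamma(X)\setminus N_{F'}(A)|\le\beta n$.

**First pass.** We cut the stream into $t$ blocks of at most $\lceil\delta n^2\rceil$ edges, some possibly empty. Lemma 4.2 shows how to compute an integer $k$, bounded in terms of $t$, and an $(\eta,\rho/k)$-summary of each block, where
$$\rho=\delta\,4^{-k}.$$
The summaries have at most $k$ clusters in total. Their subgraphs lie in $\mathcal S_1$, and
$$d:=\mu(\mathcal G)-\mu(\mathcal S_1)\le\rho n. \tag{1}$$
Clusters of different blocks are regarded as distinct, so each vertex belongs to $t$ clusters.

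**Second pass.** Let $L_0$ be the set of left vertices of a maximum matching of $\mathcal S_1$. For each left cluster $X$, add to $\mathcal S_1$
$$q_X=\lceil\eta|X|+\rho n\rceil$$
new right vertices, each adjacent to all of $X$. Call the resulting auxiliary graph $\mathcal S_1^+$. A set $I\subseteq R$ is *dispensable* if $\mathcal S_1^+\setminus I$ has a matching that covers $L_0$. Each left vertex greedily collects a dispensable set of at most $2\delta n$ neighbors.

**Third pass.** For each set $\tau$ of left clusters, let $L_\tau$ be the set of left vertices all of whose $t$ clusters lie in $\tau$. Put
$$\Gamma_\tau=\bigcup_{X\in\tau}\Gamma(X),\qquad H_\tau=\mathcal S_2\setminus\Gamma_\tau .$$
For each $\tau$, each right vertex greedily collects at most $2\rho n$ neighbors outside $L_\tau$ whose joint deletion preserves $\mu(H_\tau)$.

```
 1: procedure ThreePassMatching(G, t)
 2:   Pass 1: compute S1, k, and a summary of each block
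 3:   S2 ← S1;  I(u) ← ∅ for all u ∈ L
 4:   Pass 2: for each edge uv, with u ∈ L and v ∈ R, do
 5:     if |I(u)| + 1 ≤ 2δn and I(u) + v is dispensable then
 6:       add v to I(u) and uv to S2
 7:   S3 ← S2;  J(v,τ) ← ∅ for all v ∈ R and all τ
 8:   Pass 3: for each edge uv and each τ with u ∉ L_τ do
 9:     if |J(v,τ)| + 1 ≤ 2ρn and μ(H_τ \ (J(v,τ) + u)) = μ(H_τ) then
10:       add u to J(v,τ) and uv to S3
11:   return a maximum matching of S3
```

**Figure 1: Maximum matching in three passes.** Passes 2 and 3 also run their mirror images, with $L$ and $R$ exchanged and with separate sets $I$ and $J$. An edge is stored if any test accepts it.

The idea is as follows. If the stored graph has a vertex cover smaller than $\mu(\mathcal G)$, then some uncovered edge is missing. By (a), one endpoint $u$ of this edge lies in a cluster with few uncovered vertices. The third pass looks for such endpoints among the vertices that can be left unmatched.

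However, freeing $u$ may take a long chain of other missing edges. Those that leave clusters with many uncovered vertices end in shadows, which by (b) lie almost entirely in the cover. The third pass guesses these clusters and deletes their shadows. For the remaining edges of the chain, the second pass has stored substitutes.

## 4 ANALYSIS

In this section we prove that the algorithm can be implemented in $O(\delta\log(1/\delta)\,n^2)$ bits and that $\mu(\mathcal S_3)=\mu(\mathcal G)$.

We begin with the existence of summaries. The third pass tries exponentially many sets $\tau$, so the error in (b) must be allowed to depend arbitrarily on the number of clusters.

**Lemma 4.1.** *For every $\eta\in(0,1)$ and every function $\beta:\{1,2,\dots\}\to(0,1]$ there is a $K$ with the following property. For all sufficiently large $n$, every bipartite graph $F$ on $L\cup R$ has, for some $k\le K$, an $(\eta,\beta(k))$-summary with at most $k$ clusters.*

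*Proof.* Following [6, Lemma 4.2], sample $\lceil n^{1.5}\rceil$ edges of $F$ independently and uniformly (none if $F$ has no edges). A rectangle with more than $2n^{1.5}$ edges is missed with probability at most $e^{-2n}$, and there are at most $4^n$ rectangles. So there is a sample $F_0$ such that every rectangle empty in $F_0$ contains at most $2n^{1.5}$ edges of $F$. In this proof, "empty" refers to $F_0$.

Let $a(m)$ be the largest number of pairs covered by $m$ empty rectangles. Put $\gamma=\eta^3/4$ and define
$$m_0=0,\qquad k_j=2^{m_j+1},\qquad m_{j+1}=m_j+k_j^2+\lceil k_j/\beta(k_j)\rceil .$$
Since $0\le a(m)\le n^2$, some $j\le1/\gamma$ satisfies $a(m_{j+1})-a(m_j)\le\gamma n^2$. Let $k=k_j$ and $K=k_{\lfloor1/\gamma\rfloor}$. Let $\Omega$ be a union of $m_j$ empty rectangles that covers $a(m_j)$ pairs. Then:

$(*)$ Any family of at most $k^2+k/\beta(k)$ empty rectangles covers at most $\gamma n^2$ pairs outside $\Omega$.

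The sides of the $m_j$ rectangles generate partitions of $L$ and $R$ with at most $k$ clusters in total. Each *cell* $X\times Y$ formed by two clusters is either contained in $\Omega$ or disjoint from it. In the second case call it *free*.

Call a free cell *weak* if it contains an empty rectangle whose sides are both large. Applying $(*)$ to one such rectangle per weak cell shows that the weak cells contain at most $\gamma n^2/\eta^2$ pairs.

For a left cluster $X$, initialize $\Gamma(X)$ to the union of all $Y$ for which $X\times Y$ is free. While there is a large $A\subseteq X$ such that $B=\Gamma(X)\setminus N_{F_0}(A)$ has more than $\beta(k)n$ vertices, remove $B$ from $\Gamma(X)$ and *mark* all pairs in $X\times B$. This happens at most $1/\beta(k)$ times per cluster. The rectangles $A\times B$ are empty, pairwise disjoint and disjoint from $\Omega$. By $(*)$, at most $\gamma n^2/\eta$ pairs are marked. Treat the right clusters in the same way.

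Let $F'$ consist of $F_0$ and all edges of $F$ that lie in $\Omega$, lie in a weak cell, or are marked. For large $n$, its size is at most
$$\lceil n^{1.5}\rceil+2m_jn^{1.5}+3\gamma n^2/\eta^2\le\eta n^2 .$$
Every other edge is unmarked and lies in a free cell that is not weak, which gives (a). The stopping rule for the shadows gives (b). $\square$

Each block must be summarized before we know how many clusters the later blocks will need. The next lemma handles this by planning for the worst case.

**Lemma 4.2.** *One pass suffices to compute $k$, the summaries and $\mathcal S_1$ as described in Section 3. The graph $\mathcal S_1$ has at most $2\delta n^2$ edges.*

*Proof.* Let $\beta^*(k)=\delta4^{-k}/k$, a decreasing function. We define functions $\kappa_t,\dots,\kappa_0$, starting with $\kappa_t(x)=x$. Given $\kappa_i$, let $K_{i,x}$ be the bound of Lemma 4.1 for $\eta$ and the function $y\mapsto\beta^*(\kappa_i(x+y))$. Put
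$$\kappa_{i-1}(x)=\max_{1\le y\le K_{i,x}}\kappa_i(x+y).$$

Start with $x_0=0$. After reading block $i$, find $y\le K_{i,x_{i-1}}$ and an $(\eta,\beta^*(\kappa_i(x_{i-1}+y)))$-summary of the block with at most $y$ clusters. Set $x_i=x_{i-1}+y$, and at the end let $k=x_t$. Then
$$\kappa_0(0)\ge\kappa_1(x_1)\ge\dots\ge\kappa_t(x_t)=k .$$
So $k$ is bounded in terms of $t$, and the second parameter of every summary is at most $\beta^*(k)=\rho/k$. Only finitely many pairs $(i,x)$ can occur, so one lower bound on $n$ serves all applications of Lemma 4.1.

Before discarding a block, also compute an $(\eta',1)$-summary of it, where $\eta'=\delta4^{-\kappa_0(0)}/(2t)$. We keep only the subgraph of this second summary. Let $\mathcal S_1$ be the union of all $2t$ subgraphs. It has at most $t(\eta+\eta')n^2\le2\delta n^2$ edges.

To prove (1), take a minimum vertex cover of $\mathcal S_1$. For every cluster $X$ of a second summary that has fewer than $\eta'|X|$ vertices outside this cover, add those vertices. This adds at most $2t\eta'n\le\rho n$ vertices. By (a), the enlarged set covers $\mathcal G$. $\square$

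We cannot afford $\log n$ bits per stored edge, so we compress the edge sets.

**Lemma 4.3.** *The graph $\mathcal S_3$ has at most $8\delta n^2$ edges, and the algorithm uses $O(\delta\log(1/\delta)\,n^2)$ bits.*

*Proof.* Including mirror images, the second pass adds at most $4\delta n^2$ edges. The third pass keeps at most $2^{k+1}$ sets of at most $2\rho n^2$ edges, one for each side and each $\tau$. It therefore adds at most $2\delta n^2$ edges.

For fixed $\lambda\le1/2$, a set of at most $\lambda n^2$ pairs can be stored in $O(\lambda\log(1/\lambda)n^2)$ bits. To do so, sort the pairs and write each gap $g$ in $O(1+\log g)$ bits; the bound follows by concavity. We look up a pair by scanning the list and insert one by rewriting it. The sets of the third pass then take $O(2^k\rho\log(1/\rho)n^2)=O(\delta\log(1/\delta)n^2)$ bits. The same bound holds for the current block, the sets of the second pass and the graphs $\mathcal S_i$.

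Summaries can be found by trying one candidate at a time within this space. Clusters, shadows and matching computations take only $O_t(n\log n)$ further bits. $\square$

We turn to correctness. If the output is not maximum, then by Kőnig's theorem the following object exists.

**Definition 4.4 (Small Cover).** A *small cover* is a vertex cover $\mathcal C$ of $\mathcal S_3$ of size $\mu(\mathcal G)-1$. Given $\mathcal C$, write $A=L\setminus\mathcal C$ and $B=R\setminus\mathcal C$. A left cluster $X$ is *heavy* if $|A\cap X|\ge\eta|X|$, and *light* otherwise. The *type* of $\mathcal C$ is the set $\tau$ of heavy left clusters.

For the next two lemmas, fix a small cover and its type $\tau$. Since $A\times B$ is empty in $\mathcal S_1$, summing (b) over the heavy clusters gives
$$|\Gamma_\tau\cap B|\le\rho n. \tag{2}$$
Also, by (a),
$$\text{every edge of }\mathcal G\text{ between }L_\tau\text{ and }R\setminus\Gamma_\tau\text{ lies in }\mathcal S_1. \tag{3}$$

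Lemma 4.5 shows that each rejection at a vertex of $A$ in the second pass has a witness inside $L_\tau$. Lemma 4.6 uses this witness to replace the rejected edge.

**Lemma 4.5.** *Let $w\in A$, and let $wb$ be an edge of $\mathcal G$ that is not in $\mathcal S_2$. Then there are sets $U\subseteq L_\tau$ and $I\subseteq N_{\mathcal S_2}(w)$ such that $b\in N_{\mathcal S_1}(U)\setminus I$, and $\mathcal S_1$ has a matching of all of $N_{\mathcal S_1}(U)\setminus I$ into $U$.*

*Proof.* Let $I$ be the value of $I(w)$ when $wb$ arrives in the second pass. Its edges to $w$ are stored, so $I\subseteq\mathcal C$.

We first check that the size limit did not cause the rejection. Let $Q=\sum_Xq_X\le\delta n+k\rho n+k$. Since $I$ is dispensable and $\mathcal C\setminus I$ covers $\mathcal S_1\setminus I$,
$$\mu(\mathcal S_1)-Q\le\mu(\mathcal S_1\setminus I)\le\mu(\mathcal G)-1-|I| .$$
Hence $|I|+1\le Q+d\le\delta n+(k+1)\rho n+k\le2\delta n$. Therefore $I+b$ is not dispensable.

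For $U\subseteq L$, let $g(U)=|N_{\mathcal S_1}(U)\setminus I|-|U|$. Let $q(U)$ be the sum of $q_X$ over the clusters that meet $U$. Hall's condition for $I$ says that
$$g(U)+q(U)\ge0\quad\text{for all }U\subseteq L_0. \tag{4}$$
The condition fails once $b$ is deleted too. So some $U\subseteq L_0$ has $g(U)+q(U)=0$ and $b\in N_{\mathcal S_1}(U)\setminus I$. A matching of $\mathcal S_1^+\setminus I$ that covers $L_0$ must match $U$ onto its whole neighborhood. This gives the required matching.

It remains to show that $U$ meets no light cluster. Since $N_{\mathcal S_1}(A)$ and $I$ both lie in $\mathcal C\cap R$,
$$g(A)\le|\mathcal C\cap R|-|I|-|A|=\mu(\mathcal G)-1-n-|I| .$$
For any $W\subseteq L$, the set $(L\setminus W)\cup N_{\mathcal S_1}(W)$ covers $\mathcal S_1$, so $g(W)\ge\mu(\mathcal S_1)-n-|I|$. As $g$ is submodular,
$$g(A\cap U)\le g(U)+g(A)-g(A\cup U)\le g(U)+d-1 .$$

Let $\mathcal X$ be the set of light clusters that meet $U$, and obtain $U'$ from $A\cap U$ by removing their vertices. Each $X\in\mathcal X$ contains fewer than $\eta|X|$ vertices of $A$, and its term $q_X$ does not occur in $q(U')$. Thus
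$$g(U')+q(U')\le g(U)+q(U)+d-1+\sum_{X\in\mathcal X}(\eta|X|-q_X)\le d-1-|\mathcal X|\rho n .$$
By (1) and (4), $\mathcal X$ is empty. $\square$

**Lemma 4.6.** *If $L_\tau\subseteq W\subseteq A\cup L_\tau$, then $\mu_{\mathcal G\setminus\Gamma_\tau}(W)=\mu_{H_\tau}(W)$.*

*Proof.* Among the maximum matchings of $\mathcal G$ between $W$ and $R\setminus\Gamma_\tau$, choose $M$ with the fewest edges outside $\mathcal S_2$. Suppose that it has such an edge $wb$, with $w\in W$. By (3), $w\notin L_\tau$, so $w\in A$. Let $U$, $I$ and the matching $P$ be given by Lemma 4.5.

We build an alternating path from $b_0=b$. Given $b_{i-1}\in N_{\mathcal S_1}(U)\setminus I$, let $a_i\in U$ be its partner in $P$. If $M$ does not match $a_i$, stop. Otherwise let $b_i$ be the partner of $a_i$ in $M$. By (3), $b_i\in N_{\mathcal S_1}(U)$. If $b_i\in I$, stop; otherwise continue.

Each step is injective, and $b_0$ cannot recur because its partner $w$ is not in $U$. So no vertex repeats, and the process stops at some index $r$.

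In $M$, replace $wb_0,a_1b_1,\dots,a_{r-1}b_{r-1}$ by $a_1b_0,\dots,a_rb_{r-1}$. If we stopped because $b_r\in I$, also replace $a_rb_r$ by $wb_r$. The result is a matching of the same size between $W$ and $R\setminus\Gamma_\tau$. All its new edges lie in $\mathcal S_2$, which contradicts the choice of $M$. $\square$

We can now show that an indispensable missing edge would have passed the test of the third pass.

**Theorem 4.7.** *For every $t\ge16$ and all sufficiently large $n$, the algorithm returns a maximum matching of $\mathcal G$. Consequently, a maximum matching of a bipartite graph can be found deterministically in three passes over an insertion-only stream, using $o(n^2)$ bits and unrestricted time.*

*Proof.* Let $\mathcal G'$ be a minimal graph with $\mathcal S_3\subseteq\mathcal G'\subseteq\mathcal G$ and $\mu(\mathcal G')=\mu(\mathcal G)$. Suppose that it has an edge $e=uv$ outside $\mathcal S_3$, with $u\in L$. Then $\mu(\mathcal G'-e)=\mu(\mathcal G)-1$, so a minimum vertex cover $\mathcal C$ of $\mathcal G'-e$ is a small cover. Define $A$, $B$ and $\tau$ from it.

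Let $M$ be a maximum matching of $\mathcal G'$. It contains $e$, and $|M-e|=|\mathcal C|$. So $M-e$ matches each vertex of $\mathcal C$ to a vertex outside $\mathcal C$. In particular $u\in A$, $v\in B$, and $\mathcal C\cap R$ is matched into $A-u$.

Let $X$ and $Y$ be the clusters of $u$ and $v$ in the summary of the block of $e$. By (a), $A\cap X$ and $B\cap Y$ are not both large. The algorithm is symmetric, so we may assume that $A\cap X$ is not large. Then $u\notin L_\tau$.

Let $J$ be the value of $J(v,\tau)$ when $e$ arrives in the third pass. We check both conditions of Line 9. The edges from $v$ to $J$ are stored, so $J\subseteq\mathcal C$. By construction, $J\cap L_\tau=\emptyset$ and $\mu(H_\tau\setminus J)=\mu(H_\tau)$.

*The size condition.* The set $\mathcal C\setminus(J\cup\Gamma_\tau)$ covers $H_\tau\setminus J$. Hence
$$\mu(\mathcal S_1)-|\Gamma_\tau|\le\mu(H_\tau)=\mu(H_\tau\setminus J)\le\mu(\mathcal G)-1-|J|-|\Gamma_\tau\setminus B| .$$
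By (1) and (2), $|J|+1\le d+|\Gamma_\tau\cap B|\le2\rho n$.

*The matching condition.* Let $F=(\mathcal G'-e)\setminus\Gamma_\tau$. All of $N_F(A)$ lies in $\mathcal C\cap R$ and is matched into $A-u$ by edges of $F$. So, for $F$, the vertex $u$ is redundant in $A$, and hence in $W=A\cup L_\tau$.

We have $H_\tau\subseteq F\subseteq\mathcal G\setminus\Gamma_\tau$. Since $u\notin L_\tau$, Lemma 4.6 applies to both $W$ and $W-u$, and gives
$$\mu_{H_\tau}(W-u)=\mu_F(W-u)=\mu_F(W)=\mu_{H_\tau}(W).$$
So, for $H_\tau$, the vertex $u$ is redundant in $W$, and hence in its superset $L\setminus J$. That is, $\mu(H_\tau\setminus(J+u))=\mu(H_\tau\setminus J)=\mu(H_\tau)$.

Both conditions hold, so $e$ was stored, a contradiction. Thus $\mathcal G'=\mathcal S_3$ and the output is maximum.

For the last statement, let $t$ tend to infinity slowly enough with $n$ and apply Lemma 4.3. $\square$

The same bound follows for reachability by a standard reduction, which we also use in Section 5.

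**Corollary 4.8.** *Whether a given vertex $s$ reaches another given vertex $s'$ in an $n$-vertex digraph can be decided deterministically in three passes, using $o(n^2)$ bits and unrestricted time.*

*Proof.* Take a left copy of every vertex except $s'$ and a right copy of every vertex except $s$. For each arc between distinct vertices, join the left copy of its tail to the right copy of its head, if both exist. Also join the two copies of each vertex other than $s$ and $s'$. These last edges form a matching that misses only $s$ and $s'$. Its augmenting paths correspond to directed paths from $s$ to $s'$. So a perfect matching exists exactly when $s$ reaches $s'$. $\square$

## 5 LOWER BOUND FOR TWO PASSES

In this section we show that the third pass is necessary. As in [5], the answer is one entry of a random table, and the first pass reveals little about its row and column.

### 5.1 Instances

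Let $m$ be even. A *selector* consists of independent uniform choices of a matrix $x\in\{0,1\}^{m\times m}$, a row $i\in[m]$ and a set $Z\subseteq[m]$ of size $m/2$, together with a uniform $j\in Z$. Let $y\in\{0,1\}^Z$ be the restriction $x_{i,Z}$ with bit $j$ flipped.

The selector has vertices $s$, $r_h$, $(\ell,0)$, $(\ell,1)$ and $p_\ell$, for $h,\ell\in[m]$. It has two kinds of arcs:

- *matrix arcs* $r_h\to(\ell,x_{h\ell})$ for all $h,\ell$;
- *pointer arcs* $s\to r_i$, and $(\ell,1-y_\ell)\to p_\ell$ for $\ell\in Z$.

Thus $s$ reaches $p_j$ and no other $p_\ell$.

Take a second, independent selector, written with primes, and reverse its arcs. For an independent uniform $T\in\{0,1\}^{m\times m}$, add a *table arc* $p_\ell\to p'_{\ell'}$ whenever $T_{\ell\ell'}=1$. The digraph has $8m+2$ vertices, and $s$ reaches $s'$ exactly when $T_{jj'}=1$. The stream lists the table arcs, then the matrix arcs, then the pointer arcs.

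### 5.2 Space Bound

We compare this distribution with a *null experiment*, which is identical except that no bit of $y$ or $y'$ is flipped. We use Pinsker's inequality in the following form. If $\mathsf H(\xi\mid W)$ is within $\lambda$ bits of the entropy of the uniform distribution, then $(W,\xi)$ is within total variation distance $\sqrt{\lambda/2}$ of $W$ paired with an independent uniform value.

**Theorem 5.1.** *Every two-pass streaming algorithm that decides directed reachability between two given vertices, with success probability at least $2/3$, uses $\Omega(n^2)$ bits. The same holds for deciding whether a bipartite graph has a perfect matching.*

*Proof.* By the reduction in Corollary 4.8, it suffices to treat reachability. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on our distribution. Suppose that it uses $\sigma$ bits, and put $\lambda=4\sigma/m^2$.

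Let $\pi_1$ and $\pi_2$ be its states in the first pass after the table arcs and after the matrix arcs. Let $\pi_3$ be its state in the second pass after the table arcs. Put
$$V=(\pi_1,\pi_2,i,Z,y,i',Z',y').$$
Then $\pi_3$ is a function of $(T,V)$, and the output is a function of $(\pi_3,V,x,x')$.

The state $\pi_1$ depends only on $T$. Once it is fixed, the rest of $(V,j,j')$ depends only on the selectors. So $T$ and $(x,x')$ are independent given $(V,j,j')$. We may therefore resample $(x,x')$ from its conditional distribution before computing the output. This gives a randomized rule that guesses $T_{jj'}$ from $(\pi_3,V,j,j')$ with probability at least $2/3$. Define the rule arbitrarily on arguments of probability zero.

We next show that $(T,V,j,j')$ has nearly the same distribution in the null experiment. Let $\xi=(x_{ij},x'_{i'j'})$ and
$$D=(T,\ i,Z,j,x_{i,Z-j},\ i',Z',j',x'_{i',Z'-j'}).$$
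Fix $T$ and $x'$, so that $\pi_2$ is a function of $x$. The bits of $x$ are independent. So for every row $h$ and every set $Z_0$ of $m/2-1$ columns,
$$\sum_{\ell\notin Z_0}\mathsf I(x_{h\ell};\pi_2\mid x_{h,Z_0})\le\mathsf I(x_h;\pi_2),\qquad\text{and}\qquad\sum_h\mathsf I(x_h;\pi_2)\le\sigma .$$
Given $Z-j=Z_0$, the index $j$ is uniform outside $Z_0$. Averaging gives $\mathsf H(x_{ij}\mid D,x',\pi_2)\ge1-2\sigma/m^2$. The symmetric bound holds for $x'_{i'j'}$, so $\mathsf H(\xi\mid D,\pi_2)\ge2-\lambda$.

By Pinsker's inequality, flipping both bits of $\xi$ changes the distribution of $(D,\pi_2,\xi)$ by at most $2\sqrt\lambda$. The two experiments form $(T,V,j,j')$ from this triple in the same way, except for that flip. Hence the rule succeeds in the null experiment with probability at least $2/3-2\sqrt\lambda$.

In the null experiment, $(j,j')$ is uniform on $Z\times Z'$ given $(T,V)$. Also
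$$\mathsf H(T\mid V,\pi_3)\ge\mathsf H(T\mid V)-\sigma=\mathsf H(T\mid\pi_1)-\sigma\ge m^2-2\sigma .$$
By subadditivity of entropy, and since $|Z\times Z'|=m^2/4$,
$$\mathsf H(T_{jj'}\mid V,\pi_3,j,j')\ge1-\frac{2\sigma}{m^2/4}=1-2\lambda .$$
So no rule succeeds there with probability above $1/2+\sqrt\lambda$. It follows that $3\sqrt\lambda\ge1/6$, and thus $\sigma\ge m^2/1296=\Omega(n^2)$. $\square$
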